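# Retaining Knowledge without Multiplication: $\sqrt{\log n}$ Ternary Projections per Table Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

RIDDLE is a hash-table model designed to learn new examples without losing old ones. Its universality theorem assumes stable random projections, while its multiplication-free implementation uses weights in $\{-1,0,1\}$. We ask how many examples the ternary model can hold before forgetting becomes unavoidable for every training procedure. If each table reads $K$ ternary projections of a $d$-dimensional input, with random offsets, the answer is $\exp\Theta\big(K^2d/(d-K)\big)$ for all $K<d$. In high dimension it lies between $3^{K^2/2}$ and $3^{(4+o(1))K^2}$. Thus $\Theta(\sqrt{\log n})$ projections per table are necessary and sufficient for $n$ examples, although a single table needs $\Omega(\log n)$ to keep them apart. On integer data, $n^{1+o(1)}$ random tables attain this order. We also determine the order of the exponent of the lowest polynomial degree that such tables miss, with the exact leading constant at infinitely many ratios $K/d$.

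## 1 Introduction

**Motivation:** Suppose a deployed model must fit a batch of new labels and keep its answers on all earlier inputs. Before asking whether an optimizer finds such an update, one should know whether it exists.

Liu, Coleman, Zhang and Shrivastava [14] proposed RIDDLE for this setting. The model averages values retrieved from many hash tables, and they show that it is a universal approximator under $p$-stable hashing. To avoid multiplications, however, they implement it with sparse ternary projections. There are only finitely many of these, so adding tables eventually stops adding directions.

This makes a difference. If each table reads one ternary projection, there are eight points in the plane on which the outputs of every model obey a linear relation (Section 5). An update at one of these points must disturb another, however far apart the points are and even if all old data are replayed. How large is the smallest such conflict when each table reads $K$ projections?

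**Our Answer:** Every projection can cut a dataset in half, which suggests a threshold exponential in $K$. The true exponent is quadratic. The projections that have not yet been used force each cut to have exponentially many pieces. Our contributions are as follows.

- We determine the logarithm of the smallest conflict size, up to absolute constants, for every $K$ and $d$ (Theorem 3.4).
- We show that a random sparse projection to $O(\sqrt{\log n})$ dimensions distinguishes any two given $n$-point datasets (Theorem 3.6). This bounds the number of tables needed (Theorem 3.7).
- We show that ternary tables span all polynomials up to degree $3^{K+\Theta(K^2/(d-K))}$, and that this is tight up to a factor polynomial in $K$ (Theorem 4.1).

## 2 Related Work

**Discrete Tomography:** A signed point set whose projections all vanish is called a ghost or switching component [9]. Rényi [17] and Heppes [10] showed that $n+1$ X-ray directions determine $n$ points. Their argument needs projection kernels that meet pairwise only at the origin, which is impossible for us once $d>2K$. Matoušek, Přívětivý and Škovroň [15] treat generic directions in the plane. Alpers and Larman [3] construct small lattice ghosts by the pigeonhole principle, and our upper bound uses their method. For tables that read $K$ coordinates, the smallest ghost has $2^{K+1}$ points, as in the null-design bound of Frankl and Pach [7]. We know of no earlier lower bound for ternary projections that is superexponential in $K$ and independent of $d$.

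**Ridge Functions:** Braess and Pinkus [5] study interpolation by ridge functions with fixed directions. Lin and Pinkus [13] characterize density through the polynomials that vanish on the available row spaces. Their theorem already implies that finitely many projections with $K<d$ are not universal, but gives no rate. Geuchen et al. [8] obtain sharp approximation rates for $K$-variate ridge functions when the matrices are chosen freely and constants may depend on $d$. Here the matrices are prescribed, and both $K$ and $d$ grow.

**Sparse Polynomials:** Projecting a signed set of lattice points is the same as applying a monomial substitution to a sparse polynomial. Such substitutions are used in identity testing and interpolation [4, 12], with exponents that grow with the instance. Theorem 3.6 shows that exponents in $\{-1,0,1\}$ and $O(\sqrt{\log n})$ variables keep an $n$-term polynomial nonzero with high probability, whatever its degree or number of variables.

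## 3 Ternary RIDDLE for Learning without Forgetting

**Exact Retention:** We formalize the question as follows.

**Definition 3.1.** A finite set $X\subset\mathbb R^d$ is *free* for a model with fixed hash functions if every function $X\to\mathbb R$ is realized by some choice of parameters.

On a free set, any labels can be changed while all other outputs stay fixed. The model below is linear in its parameters, so on any other set some output is determined by the rest.

### 3.1 Architecture

Write $\mathbb T=\{-1,0,1\}$. Each table draws $A\in\mathbb T^{K\times d}$ with independent entries of probabilities $1/6,2/3,1/6$ [1], and an offset $b$ uniform in $[0,w)^K$. We use the hash of [6] with this matrix:
$$h(x)=\left\lfloor \frac{Ax+b}{w}\right\rfloor\in\mathbb Z^K,\qquad f(x)=\frac1L\sum_{l=1}^L S[l,h_l(x)].$$
The $L$ tables are independent, and each code has its own cell. Every such model lies in the space
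$$V(d,K)=\Big\{\sum_{A\in\mathbb T^{K\times d}}g_A(Ax)\ :\ g_A:\mathbb R^K\to\mathbb R\text{ arbitrary}\Big\}.$$
Our negative results hold for all of $V(d,K)$, so they also cover SimHash and rehashing into fewer cells. Our positive results use the offsets. Without them, SimHash cannot distinguish $x$ from $2x$.

For a finitely supported $\mu:\mathbb R^d\to\mathbb R$, let $A_*\mu(y)=\sum_{Ax=y}\mu(x)$.

**Definition 3.2.** A *$K$-ghost* is a nonzero, finitely supported $\mu$ with $A_*\mu=0$ for all $A\in\mathbb T^{K\times d}$. We write $N(d,K)$ for the smallest support size of a $K$-ghost.

Equivalently, a ghost satisfies $\sum_x\mu(x)f(x)=0$ for every $f\in V(d,K)$. For $K=0$ the condition is $\sum_x\mu(x)=0$, so $N(d,0)=2$. For $K\ge d$ there are no ghosts.

**Proposition 3.3.** *A set that contains the support of a $K$-ghost is never free. Every other finite set is almost surely free for all sufficiently large $L$.*

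The model therefore guarantees exact retention for precisely $N(d,K)-1$ examples.

### 3.2 Intuition

Combining $K$ ternary rows with weights $1,3,\dots,3^{K-1}$ produces every integer direction in a box of side $3^K$. These directions suffice to interpolate on any set whose coordinates each take at most $3^K$ values. A ghost must therefore have a coordinate with more values than that. We spend one row on this coordinate, and each slice is then a ghost for the other $K-1$ rows. The numbers of slices multiply to about $3^K3^{K-1}\cdots3$.

### 3.3 Retention Capacity

All proofs are in the appendix.

**Theorem 3.4.** *For all $1\le K<d$, with absolute implied constants,*
$$\log N(d,K)=\Theta\!\left(\frac{K^2d}{d-K}\right).$$
*For $d\ge2K$,*
$$\prod_{j=0}^K(3^j+1)\ \le\ N(d,K)\ \le\ 3^{4K^2+O(K\log 2K)}.$$
*The product lower bound holds for all $d>K$. The upper bounds are witnessed by ghosts on $\mathbb Z^d$ with weights $\pm1$.*

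Hence the least $K$ that works for all $n$-point sets is $\Theta(\min\{d,\sqrt{\log n}\})$. By comparison, one table that separates the $n$ standard basis vectors needs distinct columns, and so $K\ge\log_3n$.

**Forced Forgetting:** Take the positive and negative parts of a $\pm1$ ghost as the original and update datasets. Dilation preserves ghosts, which gives the following.

**Corollary 3.5.** *Let $d\ge2K$ and $\Delta>0$. There are nonempty sets $X^o,X^u\subset\mathbb Z^d$ of equal size at most $3^{4K^2+O(K\log2K)}$, at distance at least $\Delta$ from each other, with identical cell counts in every table. Any two models $f,f'$ satisfy*
$$\sum_{x\in X^o}\big(f'(x)-f(x)\big)=\sum_{x\in X^u}\big(f'(x)-f(x)\big).$$

The average change on the update set is thus copied in full to the original set. This is consistent with the forgetting bound in [14], because ternary collision probabilities do not tend to zero with distance.

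**Random Tables:** The lower bound above uses specially chosen matrices. Typical matrices achieve the same order.

**Theorem 3.6.** *Let $n\ge2$ and $K\ge24\lceil\sqrt{\log_2n}\,\rceil$. For every $d$ and every nonzero $\mu$ supported on at most $n$ points of $\mathbb R^d$,*
$$\Pr[A_*\mu=0]\le2\cdot0.89^{\lfloor K/2\rfloor}<\tfrac12 .$$

**Theorem 3.7.** *Let $n,K$ be as above, let $w\ge1$, and let $X\subset\mathbb Z^d$ have $n$ points. If*
$$L\ge4w^K\big(n+\ln(1/\delta)\big),$$
*then $X$ is free with probability at least $1-\delta$.*

For fixed $w$ and $\delta$ and the smallest allowed $K$, this is $n^{1+o(1)}$ tables. Neither the dimension nor the range of the data enters.

## 4 Ternary Tables Span Polynomials of Exponential Degree

Let $D(d,K)$ be the least total degree of a polynomial outside $V(d,K)$. From now on, write $r=d-K$.

**Intuition:** A missing degree corresponds to a hypersurface that contains every ternary row space. There are about $3^{Kd}$ such spaces, each of codimension $r$. If they were generic, the hypersurface would need degree about $3^{Kd/r}=3^{K+K^2/r}$.

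**Theorem 4.1.** *There is an absolute $\kappa>0$ such that, for all $1\le K<d$,*
$$K+\kappa\frac{K^2}{r}-O(1)\ \le\ \log_3D(d,K)\ \le\ K+\frac{K^2}{r}+O\!\Big(\big(1+\tfrac Kr\big)\log2K\Big).$$
*Moreover, fix a prime $p\ge5$. If $d\to\infty$ with $d/r\to\log_3p$ and $3^d\ge d^3p^r$, then*
$$\log_3D(d,K)=(1+o(1))\,Kd/r .$$

**Proof Sketch:** We reduce the hypersurface modulo a prime. Over a suitable finite field, ternary row spaces cover a substantial fraction of all points. A hypersurface of low degree cannot do so.

### 4.1 Covering a Finite Field Forces High Degree

We start with an elementary fact, a finite-difference form of the Combinatorial Nullstellensatz [2].

**Lemma 4.2.** *Every polynomial of degree less than $3^K$ in each variable lies in $V(d,K)$.*

To go beyond $3^K$, we combine the duality of [13] with reduction modulo a prime.

**Lemma 4.3.** *Let $\mathbb F$ be a finite field. If at least a fraction $\gamma$ of the vectors in $\mathbb F^d$ have the form $tA$, with $t\in\mathbb F^K$ and $A\in\mathbb T^{K\times d}$, then $D(d,K)\ge\gamma|\mathbb F|$.*

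**Lemma 4.4.**

*(a) If $K\ge\max\{12,2r\}$, then $D(d,K)\ge2^{K^2/(8r)}/(8r)$.*

*(b) If $K$ exceeds an absolute constant, then $D(d,K)\ge3^Ke^{K^2/(100d)}/120$.*

*(c) Under the last hypothesis of Theorem 4.1, $D(d,K)\ge p^K/(17d)$ for large $d$.*

### 4.2 High Degree Forces Large Ghosts

The slicing argument of Section 3.2 turns these degree bounds into capacity bounds.

**Lemma 4.5.** *For $1\le K<d$,*
$$N(d,K)\ge\max\{3^K+1,\ D(d,K)/d\}\cdot N(d-1,K-1).$$

## 5 Examples

**One Projection:** Consider
$$X^o=\{\pm(1,2),\pm(2,-1)\},\qquad X^u=\{\pm(2,1),\pm(1,-2)\}.$$
On both sets, the forms $x_1$ and $x_2$ take the values $\pm1,\pm2$, and the forms $x_1\pm x_2$ take the values $\pm1,\pm3$. Their difference is therefore a $1$-ghost. With Theorem 3.4, this gives $N(d,1)=8$ for all $d\ge2$.

**A Few Projections:** Table 1 evaluates the product bound. Four projections per table already accommodate any $183{,}679$ points in any dimension, given enough tables.

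| $K$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Coordinate projections (exact) | 4 | 8 | 16 | 32 | 64 | 128 |
| Ternary projections (lower bound) | 8 | 80 | 2,240 | 183,680 | 44,817,920 | 32,717,081,600 |

Table 1: Size of the smallest ghost.

## 6 Conclusion

Ternary projections make some forgetting unavoidable, but in high dimension only on datasets of size $3^{\Theta(K^2)}$. We have not determined the constant in this exponent, which lies between $1/2$ and $4$. Our positive results concern the existence of a lossless update. They do not bound its norm or show that it can be found without the old data.

## A Appendix

### A.1 Proof of Lemma 4.2

By balanced ternary expansion, every $\xi\in\mathbb Z^d$ with $|\xi_i|\le(3^K-1)/2$ equals $(1,3,\dots,3^{K-1})A$ for some ternary $A$. So every function of $\xi\cdot x$ lies in $V(d,K)$.

Let $\alpha$ be a multi-index with all $\alpha_i<3^K$. Apply to $\xi\mapsto(\xi\cdot x)^{|\alpha|}$ the forward difference of order $\alpha_i$ in each $\xi_i$, starting at the lowest corner of the box. Only points of the box are used. The operator sends $\xi^\alpha$ to $\alpha!$ and annihilates every other monomial of the same degree. The result is $|\alpha|!\,x^\alpha$. □

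### A.2 Proof of Lemma 4.3

Fix an integer $1\le q<\gamma|\mathbb F|$. The forms $((tA)\cdot x)^q$, for $t\in\mathbb R^K$ and ternary $A$, lie in $V(d,K)$. Suppose they do not span all forms of degree $q$, and let $\lambda$ be a nonzero linear functional that annihilates them. Then $P(\xi)=\lambda((\xi\cdot x)^q)$ is a nonzero form of degree $q$, and $P(tA)$ is the zero polynomial in $t$ for every $A$.

These identities are linear equations with integer coefficients in the coefficients of $P$. We may therefore replace $P$ by an integer solution whose coefficients have greatest common divisor 1. Its image over $\mathbb F$ is nonzero and vanishes at every $tA$ with $t\in\mathbb F^K$. By the Schwartz–Zippel lemma [18], a nonzero polynomial of degree $q$ vanishes on at most a fraction $q/|\mathbb F|<\gamma$ of $\mathbb F^d$. This is a contradiction. □

### A.3 Proof of Lemma 4.4

**Part (a).** Put $m=\lfloor K/(2r)\rfloor$ and $s=K-rm$. Then $m\ge K/(4r)$ and $s\ge K/2\ge\max\{6,r\}$. By Bertrand's postulate there is a prime $p$ with
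$$2^{ms}/(4r)<p\le2^{ms}/(2r).$$
Since $2^{s-1}\ge4s\ge4r$, we have $p>2^m$.

Split $t\in\mathbb F_p^K$ into a vector $x$ of length $s$ and $r$ blocks of length $m$. Split a target $v\in\mathbb F_p^d$ into a vector of length $s$ and $r$ blocks of length $m+1$. The first $s$ columns of $A$ copy $x$, so $x$ is the first part of $v$. For each block we choose $u_1,\dots,u_m\in\{0,1\}^s$, and the block $y$ of $t$ is sent to the block $z$ by the ternary forms
$$z_j=y_j-\sum_{i<j}y_i+u_j\cdot x\quad(j\le m),\qquad z_{m+1}=\sum_{i\le m}y_i .$$

The first $m$ equations determine $y$. Its partial sums obey $Y_j=2Y_{j-1}+z_j-u_j\cdot x$. The last equation therefore holds exactly when $U\cdot x=\tau$, where
$$U=\sum_{j\le m}2^{m-j}u_j,\qquad\tau=\sum_{j\le m}2^{m-j}z_j-z_{m+1}.$$
Here $U$ can be any vector in $\{0,\dots,2^m-1\}^s$.

For uniform $v$, the pair $(x,\tau)$ is uniform. The $2^{ms}$ events $U\cdot x=\tau$ each have probability $1/p$. As in random subset sum [11], they are pairwise independent, because the vectors $(U,-1)$ are pairwise linearly independent modulo $p$. By Chebyshev's inequality, the probability that none occurs is at most $p/2^{ms}\le1/(2r)$.

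So all $r$ blocks can be solved for at least half of the targets. Lemma 4.3 gives $D\ge p/2\ge2^{K^2/(8r)}/(8r)$.

**Part (b).** Put $H=e^{K^2/(100d)}$. If $H<20$, Lemma 4.2 suffices. Otherwise $d\le K^2$, and we choose a prime $p\in(3^KH/20,\,3^KH/10]$. Then $3^K\le p\le3.2^K$.

Define
$$\phi(z)=\frac{1+2\cos(2\pi z/p)}3,\qquad\phi_t(\xi)=\prod_{j=1}^K\phi(\xi t_j).$$
For independent uniform $a,a'\in\mathbb T^K$, Fourier inversion gives
$$R(t,t'):=p\Pr[t\cdot a=t'\cdot a']=\sum_{\xi\in\mathbb F_p}\phi_t(\xi)\phi_{t'}(\xi).$$
The averages of $\phi^2$ and $\phi^4$ over $\mathbb F_p$ are $1/3$ and $19/81$. The mean of $|1+2\cos2\pi u|/3$ on $[0,1]$ is $\frac19+\frac{2\sqrt3}{3\pi}<0.48$. So this function has a fixed trigonometric polynomial majorant $\psi$ of mean $0.49$. For large $K$, the prime $p$ exceeds the degree of $\psi$.

Call $t$ *good* if
$$R(t,t)\le10p\,3^{-K},\qquad\sum_{\xi\ne0}\phi_t(\xi)^4\le5p\,(19/81)^K,\qquad\sum_{\xi\ne0}|\phi_t(\xi)|\le5p\,2^{-K}.$$
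By Markov's inequality each condition fails with probability at most $1/5$. Hence at least $2/5$ of all $t$ are good. For large $K$, the second condition gives $|\phi_t(\xi)|\le0.94^K$ for all $\xi\neq0$.

Fix a good $t$. We expose a uniform $t'\in\mathbb F_p^K$ one coordinate at a time, in the spirit of [19]. Let
$$\omega_j(\xi)=|\phi_t(\xi)|\prod_{i\le j}|\phi(\xi t'_i)|,\qquad Z_j=\sum_{\xi\ne0}\omega_j(\xi).$$
The sequence $Z_j$ is nonincreasing, with $Z_0\le5\cdot1.6^K$ and $R(t,t')\le1+Z_K$. Also
$$Z_j\le\sum_{\xi\ne0}\omega_{j-1}(\xi)\,\psi(\xi t'_j/p).$$
Given the past, the right side has mean $0.49Z_{j-1}$. Expanding $\psi$ and using orthogonality of characters, its variance is at most
$$C\sum_{\xi\ne0}\omega_{j-1}(\xi)^2\le C\,0.94^KZ_{j-1},\qquad C=\Big(\sum_{k\neq0}|\hat\psi(k)|\Big)^2 .$$

Call step $j$ *bad* if $Z_{j-1}>1/d$ and $Z_j>Z_{j-1}/2$. By Chebyshev's inequality, its conditional probability is at most $10^4Cd\,0.94^K\le0.95^K$. For large $K$ we have $5\cdot1.6^K2^{-3K/4}<1/d$, so $Z_K>1/d$ requires at least $K/4$ bad steps. Thus
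$$\Pr_{t'}[R(t,t')>1+1/d]\le2^K\,0.95^{K^2/4}\le e^{-K^2/100}.$$

Now draw $t,t'$ independently and uniformly among good vectors. Cauchy–Schwarz gives $R(t,t')\le10p3^{-K}\le H$. Therefore
$$\mathbb E\,R(t,t')^d\le e+\tfrac52e^{-K^2/100}H^d<6 .$$
For uniform ternary $A$ and uniform good $t$, the vector $tA$ has collision probability $p^{-d}\,\mathbb E R^d$. It therefore takes at least $p^d/6$ values. Lemma 4.3 gives $D\ge p/6\ge3^KH/120$.

**Part (c).** Put $\Lambda=3^d/p^r\ge d^3$. For uniform ternary $A$, let $M$ count the $t\in\mathbb F_p^K$ with $tA\in\mathbb T^d$. Then
$$\mathbb EM=\sum_t\rho(t)^d,\qquad \rho(t)=\Pr[t\cdot a\in\mathbb T].$$
Following Odlyzko [16], we split the sum by the support size $s$ of $t$.

- The terms with $s\le1$ contribute at most $pK=O(\Lambda/d^2)$.
- Since $\max_{z\ne0}|\phi(z)|<1$, there is a constant $C_p$ such that $\rho(t)\le(3/p)(1+d^{-3})$ whenever $s\ge C_p\log d$. These terms contribute at most $\Lambda(1+O(d^{-2}))$.
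- For $2\le s<C_p\log d$, take two nonzero entries $t_i,t_j$. By the Cauchy–Davenport inequality, $t_i\mathbb T+t_j\mathbb T$ has at least five elements. Conditioning on the other entries of $a$ gives $\rho(t)\le7/9$. There are $e^{O(\log^2d)}$ such vectors, so they contribute $o(1)$.

Thus $\mathbb EM\le\Lambda(1+O(d^{-2}))$. By Markov's inequality, $M\le\Lambda(1+1/d)$ with probability at least $1/(2d)$. A $j$-dimensional subspace contains at most $3^j$ ternary vectors, so $A$ has rank $K$ except with probability at most $3^{-r}$. For large $d$, at least $3^{Kd}/(3d)$ matrices have both properties.

The row space of such a matrix contains $M$ ternary vectors, so it is shared by at most $M^K\le e\Lambda^K$ ternary matrices. We obtain at least $p^{Kr}/(3ed)$ distinct row spaces. Each gives $|GL_K(\mathbb F_p)|\ge p^{K^2}/2$ distinct matrices $TA$ with $T$ invertible. Together these make up at least a fraction $1/(6ed)\ge1/(17d)$ of $\mathbb F_p^{K\times d}$.

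Choose an $\mathbb F_p$-basis of $\mathbb F=\mathbb F_{p^K}$. It identifies $\mathbb F_p^{K\times d}$ with $\mathbb F^d$, and $TA$ with a vector $tA$ where $t\in\mathbb F^K$. Lemma 4.3 gives the claim. □

### A.4 Proof of Lemma 4.5

Let $\mu$ be a $K$-ghost. Let coordinate $i$ take the largest number $m$ of values on its support. A product of univariate Lagrange polynomials, each of degree at most $m-1$, equals 1 at one support point and 0 at all the others. The ghost does not annihilate this product, so the product lies outside $V(d,K)$. Hence $m-1\ge3^K$ by Lemma 4.2, and $d(m-1)\ge D(d,K)$.

Given $A'\in\mathbb T^{(K-1)\times(d-1)}$, insert a zero column in position $i$ and append the row $e_i$. The fibers of the resulting matrix are the fibers of $A'$ within the slices $\{x_i=\text{const}\}$. So each of the $m$ nonempty slices of $\mu$ is a $(K-1)$-ghost in $\mathbb R^{d-1}$. □

### A.5 Proof of Theorem 3.4

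**Lower Bound:** Iterating Lemma 4.5 down to $N(r,0)=2$ gives
$$N(d,K)\ge2\prod_{j=1}^K\max\Big\{3^j+1,\ \frac{D(j+r,j)}{j+r}\Big\}.$$
This contains the product bound, and so $\log N=\Omega(K^2)$. That suffices when $r\ge K/4$ or when $K$ is bounded, since $d/r$ is then bounded.

Suppose $r<K/4$ and $K$ is large. Lemma 4.4(a) applies to every $j\ge K/2$. The base-2 logarithm of each such factor is at least
$$\frac{K^2}{32r}-\log_2(3K^2)\ge\frac{K^2}{64r}.$$
Hence $\log_2N\ge K^3/(128r)=\Omega(K^2d/r)$.

**Upper Bound:** Put $B=8d^{K+3}3^{Kd}$, $m=\lceil B^{1/r}\rceil$ and $G=\{0,\dots,m-1\}^d$. A ternary form takes at most $dm$ values on $G$. So there are at most $J=3^{Kd}(dm)^K$ pairs $(A,y)$ with $y\in AG$.

To each subset of $G$, assign its list of fiber counts over these pairs. There are at most $(m^d+1)^J$ possible lists. Since $m\le2B$, we have $\log_2(m^d+1)<8d^3$, and so
$$J\log_2(m^d+1)<Bm^K\le m^d.$$
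Two of the $2^{m^d}$ subsets therefore have the same list. The difference of their indicators is a ghost with weights $\pm1$. Thus
$$\log_3N(d,K)\le d\log_3m\le d+\frac dr\big(Kd+(K+3)\log_3d+2\big).$$
This is $O(K^2d/r)$ for $d\le2K$, and it is $4K^2+O(K\log2K)$ at $d=2K$. For $d>2K$, pad the ghost in $\mathbb R^{2K}$ with zero coordinates. □

### A.6 Proof of Theorem 4.1

**Upper Bound:** Take the ghost on the grid $G$ of A.5. A Lagrange product that isolates one of its points lies outside $V(d,K)$. Hence $D(d,K)\le dm\le2dB^{1/r}$, which is the stated bound when $d\le2K^2$. For larger $d$, pad the ghost from dimension $2K^2$ to obtain $\log_3D\le K+O(\log2K)$.

**Lower Bound:** Bounded $K$ is covered by Lemma 4.2, so let $K$ be large. If $r>K/16$, then $d<17r$ and Lemma 4.4(b) gives the claim. If $r\le K/16$, then $K\le K^2/(16r)$, and Lemma 4.4(a) gives
$$\log_3D\ge0.078\,\frac{K^2}r-\log_3(8r)\ge K+0.01\,\frac{K^2}r .$$

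The last assertion follows from Lemma 4.4(c) and the upper bound. □

### A.7 Proof of Theorem 3.6

Put $\ell=\lceil\sqrt{\log_2n}\,\rceil$, $Q=2^\ell$ and $k=\lfloor K/2\rfloor\ge12\ell$. Let $a_1,a_2,\dots$ be the rows of $A$. Call a set *wide* if some coordinate takes at least $Q^2$ values on it, and *narrow* otherwise.

**The First $k$ Rows Reach a Narrow Fiber:** A random row takes at least $Q$ values on a wide set with probability at least $1/3$. To see this, let coordinate $i$ witness wideness, and fix all other entries of the row. Suppose two choices of entry $i$ both gave forms with fewer than $Q$ values. Their difference is a nonzero multiple of $x_i$ and would take fewer than $Q^2$ values. So at most one choice fails, and it has probability at most $2/3$.

Let $X_0$ be the support of $\mu$, and let $X_j$ be a smallest nonempty level set of $a_j$ on $X_{j-1}$. Set $I_j=1$ if $X_{j-1}$ is narrow or $a_j$ takes at least $Q$ values on it, and $I_j=0$ otherwise. Then $\mathbb E[2^{-I_j}\mid\text{past}]\le5/6$.

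If $X_k$ is wide, so are all earlier sets, and $1\le|X_k|\le nQ^{-\sum I_j}$. This forces $\sum I_j\le\ell$. By Markov's inequality,
$$\Pr[X_k\text{ is wide}]\le2^\ell(5/6)^k.$$

**The Next $k$ Rows Detect It:** Let $\xi=\sum_{j=1}^k3^ja_{k+j}$, which is independent of $X_k$. Its coordinates are independent. By uniqueness of balanced ternary expansions, each takes any given value with probability at most $\theta=(2/3)^k$.

For a nonempty narrow $Y\subseteq X_0$, put $F_Y(\xi)=\sum_{x\in Y}\mu(x)e^{\xi\cdot x}$. We claim that
$$\Pr[F_Y(\xi)=0]\le\theta Q^2\log_2|Y| .$$
This is clear if $|Y|=1$. Otherwise choose a coordinate $i$ that is not constant on $Y$, and let $Y'$ be its smallest level set, so that $|Y'|\le|Y|/2$.

Condition on the coordinates of $\xi$ other than $\xi_i$. These determine whether $F_{Y'}$ vanishes. If it does not, then $F_Y$ is a nonzero exponential sum in $\xi_i$ with fewer than $Q^2$ terms. By Rolle's theorem it has fewer than $Q^2$ real zeros. Thus $\Pr[F_Y=0]\le\Pr[F_{Y'}=0]+\theta Q^2$, and the claim follows by induction.

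**Combining the Bounds:** On $X_0$, both membership in $X_k$ and the value $\xi\cdot x$ are functions of $Ax$. So $A_*\mu=0$ implies $F_{X_k}(\xi)=0$. Using $\ell^2\le4^\ell$ and $\ell\le k/12$,
$$\Pr[A_*\mu=0]\le2^\ell\left(\tfrac56\right)^k+\ell^24^\ell\left(\tfrac23\right)^k\le\left(2^{1/12}\cdot\tfrac56\right)^k+\left(2^{1/3}\cdot\tfrac23\right)^k\le2\cdot0.89^k .$$
This is below $1/2$ because $k\ge12$. □

### A.8 Proofs of Theorem 3.7 and Proposition 3.3

Let $W\subseteq\mathbb R^X$ be the span of the cell indicators of the tables drawn so far. The set $X$ is free exactly when $W=\mathbb R^X$. Only finitely many such spans are possible. For each proper one, fix a nonzero $\mu\perp W$.

Suppose the next table has $A_*\mu\ne0$. Let $y$ be the lexicographically largest point in the support of $A_*\mu$, and let
$$O=\{x\in X:Ax\ge y\text{ coordinatewise}\}.$$
Then $\sum_{x\in O}\mu(x)=A_*\mu(y)\ne0$, so the indicator of $O$ is not in $W$. If $O$ is a union of cells of the new table, then $\dim W$ increases.

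**Theorem 3.7:** Here $Ax$ is integral. So $O$ is a union of cells whenever each lattice of bucket boundaries $-b_j+w\mathbb Z$ meets $(y_j-1,y_j]$. This has probability $w^{-K}$. By Theorem 3.6, each table enlarges a proper $W$ with conditional probability at least $\sigma=1/(2w^K)$.

Count a table as a success if it enlarges $W$ or if $W$ is already full. If $X$ is not free at the end, the number $Z$ of successes is less than $n$. This has probability at most
$$2^n\,\mathbb E\,2^{-Z}\le2^n(1-\sigma/2)^L\le\delta .$$

**Proposition 3.3:** A ghost supported in $X$ annihilates every model, so $X$ is not free. If there is no such ghost, each $\mu$ above has $A_*\mu\ne0$ for some $A$, and that matrix has positive probability. Replace $(y_j-1,y_j]$ by a short interval $(y_j-\epsilon,y_j]$ that contains no other value of $(Ax)_j$ on $X$. The same argument gives a positive probability of enlarging $W$. This probability is bounded below because there are finitely many spans. Hence $W=\mathbb R^X$ after finitely many tables, almost surely. □
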